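\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Planted clique recovery in soft random geometric graphs\\ and the percolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of planted clique recovery in soft random geometric graphs of fixed dimension $d\ge2$. The connection function is nonincreasing, has maximum $\beta<1$, and either has finite range or is the Waxman function $\beta e^{-s}$. We show that the answer changes at the percolation threshold. If the average degree $\mu=n^{o(1)}$ stays a fixed margin above this threshold, a planted $k$-clique can be recovered exactly if and only if $k\mu\to\infty$, and polynomial time suffices. At any fixed density below the threshold, every algorithm needs $k$ of order at least $\sqrt{\log n}$. This order is tight, and for Waxman graphs the sharp value is $\sqrt{2\log n/\log(1/\beta)}$. For fixed $k$ and fixed noncritical density, the optimal probability of detecting the clique with vanishing false alarm rate, or of including it in a short list, converges to $1-(1-\theta)^k-k\theta(1-\theta)^{k-1}$, where $\theta$ is the percolation probability.
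\end{abstract}

\section{Introduction}

In the planted clique problem, $k$ random vertices of a random graph are joined to one another, and an observer who sees only the resulting graph has to find them. For the Erd\H{o}s--R\'enyi graph with edge probability $1/2$, efficient algorithms are known when $k$ is of order at least $\sqrt n$ \cite{kucera,aks}.

Avrachenkov, Bobu, Litvak and Michielan \cite{ablm} posed this problem for random geometric graphs. They analysed the hard model, in which two vertices are adjacent exactly when they are close. Their common neighbours (CN) algorithm finds even a planted edge once the average degree is a large enough multiple of $\log n$. Their negative results concern only the algorithm that ranks vertices by degree. They suggest soft random geometric graphs, and Waxman graphs \cite{waxman} in particular, as an open direction. As motivation they also mention a question from steganography: how large can a hidden object be before some algorithm detects it?

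We address both questions, with lower bounds that hold for all algorithms and an algorithm that matches them. Throughout, $d\ge2$ is fixed, and the connection function is nonincreasing, has maximum $\beta<1$, and either has finite range or is the Waxman function.

A hard geometric graph has forbidden induced subgraphs, which can expose a planted edge. A soft geometric graph of bounded average degree has none, and every fixed connected graph occurs in it naturally. What can still be seen is that the planted clique is a shortcut between distant parts of a giant component. For fixed $k$, we prove that this is the only usable signal.

Our main contributions are the following.
\begin{itemize}
\item Fix $k$ and a noncritical density, and let $\theta$ be the percolation probability. The best power of a test with vanishing false alarm rate converges to $\PP(\mathrm{Bin}(k,\theta)\ge2)$, which is $\theta^2$ for a planted edge. With the same probability the clique can be placed in a list of $O_p(1)$ sets, and no list of $o(n)$ sets does better.
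\item If the average degree $\mu=n^{o(1)}$ stays a fixed margin above the percolation threshold, exact recovery is possible if and only if $k\mu\to\infty$. In particular, a planted edge can be found when $\mu$ grows arbitrarily slowly.
\item At a fixed subcritical density, the required clique size jumps to order $\sqrt{\log n}$. For Waxman graphs we find the sharp constant. It shows that, to first order, no algorithm succeeds until the planted clique is the only clique of its size.
\end{itemize}

Besides \cite{ablm}, the closest earlier work is on filtering random edges inserted into a geometric graph. Parthasarathy, Sivakoff, Tian and Wang \cite{pstw} use the Jaccard index, and Kahle, Tian and Wang \cite{ktw} use local clique numbers. They allow edge deletions, and so cover a soft model, but their filtering guarantees assume degrees of at least logarithmic order. Bet, Bogerd, Castro and van der Hofstad \cite{bbch} detect a botnet in a hard geometric graph through induced stars and shortened distances. Recognising a long edge by its lack of short detours is an older idea, see \cite{chunglu,acks}. Percolation appears as a necessary condition for community detection in \cite{abs}. The recent papers \cite{bly,soh} treat the reverse problem, in which a geometric graph is hidden in an Erd\H{o}s--R\'enyi graph. We do not know of earlier thresholds for planted cliques in soft geometric graphs of fixed dimension.

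Section \ref{sec:problem} describes the model and the algorithm. Section \ref{sec:analysis} states the results. The lower bounds are proved in Section \ref{sec:lower} and the guarantees for the algorithm in Section \ref{sec:upper}. Section \ref{sec:conclusion} lists what remains open.

\section{Problem statement}\label{sec:problem}

Fix $d\ge2$ and a nonincreasing function $\varphi:[0,\infty)\to[0,1)$ with
\[
\beta:=\varphi(0)=\varphi(0+)\in(0,1).
\]
We assume that either $\varphi$ has bounded support (\emph{finite range}) or $\varphi(s)=\beta e^{-s}$ (\emph{Waxman}). Put $\kappa=\int_{\RR^d}\varphi(|z|)\,dz$.

Given a density $\lambda=\lambda_n$, consider the torus of side $L=(n/\lambda)^{1/d}$. Let $N$ be Poisson with mean $n$, and give the vertices $1,\dots,N$ independent uniform positions $X_1,\dots,X_N$. Join each pair $i,j$ independently with probability $\varphi(|X_i-X_j|)$, where $|\cdot|$ is the toroidal Euclidean distance. Call this graph $G_0$. After rescaling, it is the model $G(n,p_n)$ of \cite{ablm} with $p_n(x)=\varphi(x/r_n)$ and $\lambda=nr_n^d$. Its average degree is $\mu\sim\kappa\lambda$ when $L\to\infty$.

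Let $2\le k=k_n\le n/2$. Choose a uniform set $K$ of $k$ vertices and add all missing edges inside $K$, obtaining $G_k$. (The event $N<k$ is exponentially unlikely and is ignored.) An algorithm sees the graph and knows the parameters, but not the positions. We consider three tasks.
\begin{itemize}
\item \emph{Exact recovery}: output $\hat K$ with $\PP(\hat K=K)\to1$.
\item \emph{List recovery}: output a family of $k$-sets that has $K$ as a member.
\item \emph{Detection}: raise an alarm on $G_k$ but not on $G_0$. The probability of an alarm is the \emph{power} under $G_k$ and the \emph{false alarm rate} under $G_0$.
\end{itemize}

\paragraph*{Notation}
We write w.h.p.\ for `with probability tending to one'. The set of neighbours of $i$ is $\mathcal N(i)$. For a graph $G$ and a vertex set $S$, the graph $G^S$ is obtained by deleting the edges with both ends in $S$. The closed cube with centre $y$ and side $2t$ is $\Lambda(y,t)$, and $v_R$ is the volume of a Euclidean ball of radius $R$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

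\subsection{Percolation}

The \emph{random connection model} is the graph built by the same rule on a Poisson process of intensity $\lambda$ in $\RR^d$. Its \emph{rooted} version has an extra vertex at the origin. Let $\theta=\theta(\lambda)$ be the probability that the component of the origin is infinite, and let $\lambda_c=\lambda_c(\varphi)=\inf\{\lambda:\theta(\lambda)>0\}$. Then $0<\lambda_c<\infty$ \cite[Chapter 6]{mr}. We use two known results.

\begin{theorem}[\cite{meester,penrose22,penrose25}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(i)] If $\lambda<\lambda_c$, the component of the origin has finite mean size $\chi$.
\item[(ii)] Suppose that the connection function is nonincreasing with finite range and that $\lambda>\lambda_c$. Let $L_1(s)$ and $L_2(s)$ be the sizes of the two largest components of the graph induced on a cube of side $s$. Then $L_1(s)/s^d\to\lambda\theta$ and $L_2(s)/s^d\to0$ in probability as $s\to\infty$.
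\end{enumerate}
\end{theorem}

Part (i) is due to Meester, see also \cite[Chapter 6]{mr}. Part (ii) is due to Penrose: \cite[Theorem 1.2]{penrose22} for $d=2$ and \cite[Section 7]{penrose25} for $d\ge3$.

\subsection{Common Neighbours with Exploration (CNE) algorithm}

Algorithm \ref{algo} starts with the two checks of the CN-algorithm of \cite{ablm}. A set that passes them is a \emph{candidate}. A sparse graph has many natural candidates, so we add a third step. We delete the edges of the candidate and count how many large, separate pieces of the graph it was holding together.

\begin{algorithm}[ht]
\KwIn{Graph $G$; clique size $k$; depth $D=\lceil\lambda(\log n)^{4d+1}\rceil$}
\KwOut{A list $\cL$ and an estimator $\hat K$}
\For{each edge $ij$ of $G$}{
 Let $S=\{i,j\}\cup(\mathcal N(i)\cap\mathcal N(j))$\;
 \If{$|S|=k$ and $S$ is a clique}{
  Call $v\in S$ \emph{deep} if some vertex is at distance exactly $D$ from $v$ in $G^S$\;
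  Let the \emph{score} of $S$ be the largest $\sigma\in\{0,1,2,3\}$ such that $S$ contains $\sigma$ deep vertices at pairwise distances greater than $D$ in $G^S$\;
 }
}
\Return the list $\cL$ of candidates of score at least $2$, and a candidate $\hat K$ of largest score (if there is one)
\caption{CNE-algorithm}\label{algo}
\end{algorithm}

The algorithm performs at most $k$ breadth-first searches per edge and inspects at most $k^3$ triples per candidate, so it runs in polynomial time.

Scores $2$ and $3$ play different roles. Suppose that an endpoint of a planted edge has degree one in $G_0$. The natural edge at this endpoint belongs to the same shortcut and may also receive score $2$. We will see that, above the percolation threshold, only $K$ can receive score $3$.

\section{Analysis of the algorithms}\label{sec:analysis}

Define
\[
\pi_j=\PP\bigl(\mathrm{Bin}(k,\theta(\lambda))\ge j\bigr),
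\qquad
k_*=\sqrt{\frac{2\log n}{\log(1/\beta)}}.
\]

\subsection{CNE-algorithm}

\begin{theorem}[CNE-algorithm -- positive result]\label{thm:positive}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $k$ and $\lambda>\lambda_c$. On input $G_0$, the list $\cL$ is empty w.h.p. On input $G_k$,
\[
|\cL|=O_p(1),\qquad \PP(K\in\cL)\to\pi_2,\qquad \liminf_{n\to\infty}\PP(\hat K=K)\ge\pi_3.
\]
\item[(ii)] If $\liminf\lambda>\lambda_c$, $\lambda=n^{o(1)}$ and $k\lambda\to\infty$, then $\hat K=K$ w.h.p.
\item[(iii)] If $\lambda>0$ and $\varepsilon>0$ are fixed and $k\ge(1+\varepsilon)k_*$, then w.h.p.\ $K$ is the only $k$-clique of $G_k$ and $\hat K=K$.
\end{enumerate}
\end{theorem}

The reason behind (i) and (ii) is that any two long paths leaving a natural clique are joined by a short detour around it. For finite range, the proofs of these two parts do not use $\beta<1$, so they also apply to the hard model of \cite{ablm}.

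\subsection{Arbitrary algorithms}

\begin{theorem}[All algorithms -- negative result]\label{thm:negative}
The following hold with no restriction on running time.
\begin{enumerate}
\item[(i)] Fix $k$ and $\lambda>0$. Any list of $o(n)$ sets contains $K$ with probability at most $\pi_2+o(1)$. Any test with false alarm rate $o(1)$ has power at most $\pi_2+o(1)$.
\item[(ii)] If $k$ is bounded and $\lambda$ stays in a compact subset of $(0,\infty)$, then every estimator has $\limsup\PP(\hat K=K)<1$.
\item[(iii)] Fix $\lambda<\lambda_c$. There is $c>0$ such that, if $k\le c\sqrt{\log n}$, every estimator has $\PP(\hat K=K)\to0$. In the Waxman case this holds whenever $k\le(1-\varepsilon)k_*$ for a fixed $\varepsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

The idea is as follows. Suppose that all planted vertices but one lie in small components of $G_0$. We can move these components next to the remaining planted vertex and obtain exactly the same graph without any planting. The cost of the move depends only on the local picture, while planting pays a factor $1/n$ for choosing this particular place.

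Together, the two theorems give the thresholds.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $k$ and $\lambda\ne\lambda_c$. The best limiting power of a test with vanishing false alarm rate is
\[
\pi_2=1-(1-\theta)^k-k\theta(1-\theta)^{k-1}.
\]
For any $1\ll\ell_n\ll n$, this is also the best limiting probability that a list of at most $\ell_n$ sets contains $K$.
\item[(b)] If $\liminf\lambda>\lambda_c$ and $\lambda=n^{o(1)}$, exact recovery is possible if and only if $k\lambda\to\infty$.
\item[(c)] For fixed $\lambda<\lambda_c$, the threshold in $k$ for exact recovery has order $\sqrt{\log n}$. For Waxman graphs it is $(1+o(1))k_*$.
\end{enumerate}
\end{corollary}

For the necessity in (b), apply Theorem \ref{thm:negative}(ii) along a subsequence on which $k\lambda$ is bounded.

\section{Proofs for the lower bounds}\label{sec:lower}

From now on, $h=\lceil\log^2n\rceil$ and $\rho=\sqrt L$. We first describe $G_0$ near the planted vertices.

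\begin{lemma}\label{lem:local}
Let $\lambda=n^{o(1)}$ be bounded away from zero. Then w.h.p.\ no edge of $G_0$ is longer than $h$. If also $k=n^{o(1)}$, there is a coupling with $k$ independent rooted random connection models $H_w$, $w\in K$, such that w.h.p.:
\begin{itemize}
\item the cubes $\Lambda(X_w,\rho)$, $w\in K$, are disjoint;
\item the restriction of $G_0$ to $\Lambda(X_w,\rho)$ is a translate of the restriction of $H_w$ to $\Lambda(0,\rho)$;
\item no edge of $H_w$ with an end in $\Lambda(0,\rho)$ is longer than $h$.
\end{itemize}
On this event, $G_0$ around $w$ agrees with $H_w$ up to graph distance $\rho/h-1=n^{1/(2d)-o(1)}$.
\end{lemma}

\begin{proof}
The total variation distance between the laws of $N-k$ and $N$ is $O(k/\sqrt n)$. Up to this error, the unplanted vertices form a Poisson process of intensity $\lambda$, independent of the $k$ uniform planted positions. Two of the cubes meet with probability $O(k^2L^{-d/2})=o(1)$. Given disjoint cubes, their contents are independent, and we extend them independently to $\RR^d$.

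Since $\varphi(s)\le Ce^{-s}$, the expected number of edges longer than $h$, in $G_0$ or meeting one of the cubes in some $H_w$, is at most $n^{O(1)}e^{-h/2}=o(1)$.
\end{proof}

Fix $0<\delta\le R$ with $\varphi(2R)>0$. For $u\in K$, let $A_u$ be the union of the components of $G_0$ that meet $K\setminus\{u\}$, and set
\[
\Psi_u=\sum_{j\notin A_u\cup\{u\}}\varphi\bigl((|X_j-X_u|-R)_+\bigr).
\]
Extending the sum to all $j\ne u$ shows that
\begin{equation}\label{eq:psi}
\EE[\Psi_u\mid N,K]\le C\lambda N/n.
\end{equation}
Let $\cE=\cE(m,b,M)$ be the event that:
\begin{itemize}
\item $n/2\le N\le2n$, and the planted vertices lie in $k$ distinct components of $G_0$;
\item for some $u\in K$, the set $A_u$ has at most $m$ vertices, it spans at most $b$ edges of $G_0$, and $\Psi_u\le M$.
\end{itemize}
The component of $u$ may be arbitrarily large. The next lemma compares the planted and unplanted models one graph at a time.

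\begin{lemma}\label{lem:compare}
Let $\lambda$ stay in a compact subset of $(0,\infty)$ and let $n$ be large. For every labelled graph $g$ and every $k$-set $S$,
\begin{equation}\label{eq:compare}
\PP(G_k=g,\ K=S,\ \cE)\le\frac{\Gamma}{n}\,\PP(G_0=g),
\end{equation}
where
\[
\log\Gamma=\frac{k^2}{2}\log\frac1{\varphi(2\delta)}+\frac{\kappa m^2}{(1-\beta)v_R}+C\,(b+mM+m+k\log k).
\]
The constant $C$ may depend on $\delta$ and $R$, but not on $k,m,b,M$.
\end{lemma}

\begin{proof}
Condition on $N$ being the number of vertices of $g$. It is enough to treat one choice of $u\in S$, because the union bound over $u$ costs a factor $k$. On the event in question, $S$ is a clique of $g$ and $G_0=g^S$. Hence $A=A_u$ is determined by $g,S,u$. Let $B$ be the complement of $A$, so that $B\cap S=\{u\}$ and $\Psi_u$ is a function of the positions $x_B$. Let $W(x_B)$ be the probability, given these positions, that $G_0$ and $g$ agree on $B$. Put
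\[
J=L^{-dN}\int W(x_B)\,\one\{\Psi_u\le M\}\,dx_B.
\]

\emph{The planted model.} The graph $g^S$ has $k-1$ components in $A$. Choose a spanning tree in each. Among the pairs that meet $A$, keep only the requirement that the tree edges be present. Integrating from the leaves gives a factor at most $\kappa$ per tree edge and a factor $L^d$ per tree. The conditional probability of our event is therefore at most
\begin{equation}\label{eq:planted}
\binom Nk^{-1}L^{d(k-1)}\kappa^{|A|-k+1}J\le\frac{(2k)^k\lambda^{1-k}\kappa^{|A|-k+1}}{n}\,J.
\end{equation}
Here we used $\binom Nk\ge(n/2k)^k$ and $L^d=n/\lambda$.

\emph{The unplanted model.} Fix $x_B$ with $\Psi_u\le M$. Let $P(x_A)$ be the probability that $G_0$ agrees with $g$ on all pairs that meet $A$. We integrate $P$ only over positions for which $S\setminus\{u\}$ lies within distance $\delta$ of $x_u$ and $A\setminus S$ lies within distance $R$ of $x_u$. Write $\EE'$ for the uniform average over this region. By Jensen's inequality,
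\[
\int P(x_A)\,dx_A\ge v_\delta^{k-1}v_R^{|A|-k+1}\exp(\EE'\log P).
\]
Using $-\log(1-\varphi)\le\varphi/(1-\beta)$, we bound the four contributions to $-\EE'\log P$.
\begin{enumerate}
\item The edges inside $S$ contribute at most $\binom k2\log(1/\varphi(2\delta))$.
\item The other edges lie inside $A$ and contribute at most $b\log(1/\varphi(2R))$.
\item There are at most $m^2$ non-edges inside $A\cup\{u\}$. Each has an end in $A\setminus S$, because $S$ is a clique. Averaging over that end shows that each contributes at most $\kappa/((1-\beta)v_R)$.
\item The non-edges between $A$ and $B\setminus\{u\}$ contribute at most $mM/(1-\beta)$, by the monotonicity of $\varphi$.
\end{enumerate}
Integrating over $x_B$ gives
\[
\PP(G_0=g\mid N)\ge J\,\varphi(2\delta)^{k^2/2}\exp\Bigl(-\frac{\kappa m^2}{(1-\beta)v_R}-C(b+mM+m)\Bigr).
\]
Comparing with \eqref{eq:planted} proves the lemma.
\end{proof}

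\begin{proof}[Proof of Theorem \ref{thm:negative}]
The bounds below are averaged over any internal randomness of the algorithm, so we may treat it as deterministic. If it outputs a list $\cL(g)$ of at most $\ell$ sets, summing \eqref{eq:compare} over $g$ and $S\in\cL(g)$ gives
\begin{equation}\label{eq:list}
\PP(K\in\cL(G_k))\le\PP(\cE^c)+\ell\,\Gamma/n.
\end{equation}

(i) Take $\delta=R$ with $\varphi(2R)>0$, and let $\eta>0$. With probability $1-\pi_2$, at most one of the $k$ roots in Lemma \ref{lem:local} has an infinite component. By that lemma, \eqref{eq:psi} and Markov's inequality, there are constants $m,M$ with
\[
\PP(\cE(m,m^2,M))\ge1-\pi_2-\eta-o(1).
\]
Now $\Gamma$ is a constant and $\eta$ is arbitrary, so \eqref{eq:list} proves the claim about lists.

For tests, note that if the left side of \eqref{eq:compare} is nonzero, then $S$ is a clique containing a vertex of degree at most $m$ in $g$. A given $g$ with at most $2n$ vertices has at most $2n\cdot2^m$ such sets. Hence, for every set $\mathcal T$ of graphs,
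\[
\PP(G_k\in\mathcal T)\le\PP(\cE^c)+2^{m+1}\Gamma\,\PP(G_0\in\mathcal T).
\]
Take $\mathcal T$ to be the set on which the test raises an alarm.

(ii) By Lemma \ref{lem:local}, all planted vertices are isolated in $G_0$ with probability $e^{-k\lambda\kappa}+o(1)$. By \eqref{eq:psi}, the probability of $\cE(k,0,M)$ is bounded away from zero for a large constant $M$. Apply \eqref{eq:list} with $\ell=1$.

(iii) Here $\theta=0$, so (i) covers fixed $k$. Passing to subsequences, we may assume $k\to\infty$. Let $Y_1,\dots,Y_k$ be the sizes of the root components in Lemma \ref{lem:local}. They are independent and identically distributed, with finite mean $\chi$ by Theorem \ref{thm:known}(i). Thus w.h.p.\ $\sum Y_i\le2\chi k$. Also $\max Y_i=o_p(k)$, and hence $\sum Y_i^2=o_p(k^2)$.

Taking $u$ to be the planted vertex of smallest label and using \eqref{eq:psi}, we find $b=o(k^2)$ such that $\cE(2\chi k,b,\sqrt k)$ holds w.h.p. For these parameters,
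\[
\log\Gamma=k^2\Bigl(\frac12\log\frac1{\varphi(2\delta)}+\frac{4\chi^2\kappa}{(1-\beta)v_R}+o(1)\Bigr).
\]
For any admissible $\delta,R$, this gives $\Gamma\le\sqrt n$ when $k\le c\sqrt{\log n}$ and $c$ is small.

In the Waxman case every $R$ is admissible. Taking $\delta$ small and $R$ large brings the bracket arbitrarily close to $\frac12\log(1/\beta)$. Since $(1-\varepsilon)^2<1-\varepsilon$, we obtain $\Gamma\le n^{1-\varepsilon}$ for $k\le(1-\varepsilon)k_*$. In both cases, \eqref{eq:list} with $\ell=1$ completes the proof.
\end{proof}

\section{Proofs for the CNE-algorithm}\label{sec:upper}

The main step is Lemma \ref{lem:annulus}, which provides the detours around natural cliques. It rests on Theorem \ref{thm:known}(ii), which requires finite range. We therefore begin by truncating the Waxman function. For lattice models with exponential tails, see Meester and Steif \cite{ms}. Our proof compares two derivatives, following the method of Aizenman and Grimmett \cite{ag}.

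\begin{lemma}\label{lem:truncate}
If $\lambda>\lambda_c(\varphi)$, then $\lambda>\lambda_c(\varphi\one_{[0,R]})$ for some $R<\infty$.
\end{lemma}

\begin{proof}
Only the Waxman case needs proof. Fix $\lambda'\in(\lambda_c,\lambda)$. Let $R$ be large and let $Q$ be a cube of side at least $2R$ centred at the origin. Consider the model on $Q$ with intensity $\nu\in[\lambda',\lambda]$ and connection function
\[
\varphi\one_{[0,R]}+t\varphi\one_{(R,3R/2]},\qquad t\in[0,1].
\]
Add two auxiliary vertices $o$ and $o'$, joined independently to each point $x$ with probabilities $\varphi(|x|)$ and $\eta\in(0,1)$ respectively. Let $\cD$ be the event that they are not connected, and put $f(\nu,t)=1-\PP(\cD)$. We claim that
\begin{equation}\label{eq:derivatives}
\partial_tf\le(C/R)\,\partial_\nu f,
\end{equation}
with $C$ independent of $R,Q,\eta,\nu,t$.

The Poisson version of Russo's formula \cite[Chapter 19]{lp} gives $\partial_\nu f=\int_QI(z)\,dz$. Here $I(z)$ is the probability that $\cD$ holds but fails after a point is added at $z$. Let $V,V'$ be the sets of points connected to $o,o'$. The usual Russo formula, applied given the points, gives
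\[
\partial_tf\le\frac1{1-\beta}\,\EE\Bigl[\one_\cD\sum_{x\in V,\ y\in V'}\varphi(|x-y|)\,\one\{R<|x-y|\le3R/2\}\Bigr].
\]
For such a pair $x,y$, consider the points $z\in Q$ within distance $1$ of the middle tenth of the segment $xy$. They fill a volume at least $cR$. Their distances to $x$ and $y$ lie in $[R/4,R]$, and
\[
\varphi(|x-z|)\,\varphi(|y-z|)\ge\beta e^{-2}\varphi(|x-y|).
\]
Let $a(z)$ be the sum of $\varphi(|x-z|)$ over $x\in V$ with $R/4\le|x-z|\le R$, and define $a'(z)$ from $V'$ in the same way. Then
\begin{equation}\label{eq:twostep}
\partial_tf\le\frac CR\int_Q\EE[\one_\cD\,a(z)a'(z)]\,dz.
\end{equation}

Let $B_z$ be the part of $Q$ within distance $R$ of $z$, and let $N_z$ be the number of points in it. Both $a(z)$ and $a'(z)$ are at most $N_ze^{-R/4}$. We split the expectation in \eqref{eq:twostep} into two cases.

\emph{Case $N_z\le e^{R/4}$.} A point added at $z$ has a neighbour in $V$ with probability at least $1-e^{-a(z)}\ge a(z)/2$. On $\cD$, the corresponding statement for $V'$ holds independently. So this case contributes at most $4I(z)$.

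\emph{Case $N_z>e^{R/4}$.} Condition on the graph induced by $o,o'$ and the points outside $B_z$. We may assume that $o$ and $o'$ lie in different components of it. Let $p,p'$ be the probabilities that a uniform point of $B_z$ has a neighbour in these components. If $\cD$ holds and $a(z)a'(z)>0$, two distinct points of $B_z$ have such neighbours. The conditional contribution is thus at most
\[
pp'\,\EE\bigl[N_z^4\one\{N_z>e^{R/4}\}\bigr]\le pp'\exp(-e^{R/4}),
\]
since $N_z$ is Poisson with mean $O(R^d)$.

Let $F_j$ be the conditional probability that $o$ and $o'$ are connected given $N_z=j$. It is nondecreasing in $j$, and $F_0=0$. Moreover $F_4\ge pp'e^{-CR}$. Indeed, attach the first two points to the two components, and place the other two within $R/10$ of the trisection points of the segment between them. This placement has probability at least $c$ because $B_z$ is convex, and the three required edges have length at most $R$. Under the same conditioning, $\int_{B_z}I$ becomes
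\[
\mathrm{vol}(B_z)\sum_{j\ge0}\PP(N_z=j)(F_{j+1}-F_j)\ge e^{-CR^d}F_4\ge e^{-C'R^d}pp'.
\]
So this case contributes at most $\exp(C'R^d-e^{R/4})\int_{B_z}I$. Integrating over $z$ costs a further factor $v_R$, and \eqref{eq:derivatives} follows for large $R$.

By \eqref{eq:derivatives}, $f(\nu,1)\le f(\nu+C/R,0)$ whenever $\nu+C/R\le\lambda$. Choose $R_0$ so large that $\lambda''=\lambda'+3C/R_0<\lambda$, and iterate over the ranges $R_i=(3/2)^iR_0$. For large $Q$, the probability that $o$ and $o'$ are connected at intensity $\lambda'$ and range $R_i$ is at most that at intensity $\lambda''$ and range $R_0$.

Let $Q\uparrow\RR^d$, then $i\to\infty$, then $\eta\downarrow0$. The first probability tends to $\theta(\lambda')>0$. The second tends to the probability that $o$ has an infinite component in the absence of $o'$. As $o$ has finite degree, the model of range $R_0$ percolates at intensity $\lambda''<\lambda$.
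\end{proof}

The next two lemmas adapt the block and shell arguments of lattice percolation \cite[Chapter 7]{grimmett}.

\begin{lemma}\label{lem:shell}
Fix $\lambda_1>\lambda_c$. There is $c_1>0$ such that the following holds for all large $\ell$ and all $a\in[\ell^2,2\ell^2]$. Let $W=\{z:a<|z|_\infty\le a+\ell\}$, and add any two points $x,y\in W$ to the model of intensity $\lambda_1$ on $W$. Then $x$ and $y$ are connected with probability at least $c_1$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:truncate}, choose $\lambda_0<\lambda_1$ and a finite-range truncation $\psi$ of $\varphi$ with $\lambda_0>\lambda_c(\psi)$. Split the points into a main layer of intensity $\lambda_0$ and two spare layers of intensity $(\lambda_1-\lambda_0)/2$. In the main layer use only the edges allowed by $\psi$.

For $z\in\mathbb Z^d$, divide the block $Q_z=sz+[0,2s)^d$ into $2^d$ cubes of side $s$. Call $z$ \emph{open} if the main layer has a unique largest component in each of these cubes, and these $2^d$ components are connected inside $Q_z$. By Theorem \ref{thm:known}(ii), each of them has order $s^d$ vertices with probability tending to one, while $Q_z$ has only one component of that order. So for any $\varepsilon>0$ we can fix $s$ such that $z$ is closed with probability at most $\varepsilon^{2^d}$.

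Distinct sites that agree modulo $2$ have disjoint blocks. Hence any $j$ given sites are all closed with probability at most $\varepsilon^j$. Adjacent sites share a small cube, so an open path of sites gives a connection in the main layer.

Take two opposite corners of a two-dimensional lattice rectangle with sides between $c\ell$ and $C\ell^2$. If no open path in the rectangle joins them, planar duality gives a self-avoiding path of closed sites, with diagonal steps allowed, between the two boundary arcs that the corners delimit. If this path has $j<c\ell$ sites, it starts within distance $j$ of one of the two corners. The failure probability is therefore at most
\begin{equation}\label{eq:peierls}
\sum_{j\ge1}2j(8\varepsilon)^j+C\ell^2\sum_{j\ge c\ell}(8\varepsilon)^j.
\end{equation}

The shell $W$ is a union of $2d$ overlapping rectangular faces. The sites whose blocks lie in a given face form a lattice box with sides between $c\ell$ and $C\ell^2$, and the boxes of non-opposite faces intersect. Within a box we can change any two coordinates using two rectangles as above. To do so, pass through a site at which both coordinates differ from their initial and final values by at least a fifth of the shortest side. Thus any two sites of these boxes are linked by a number of rectangles bounded in terms of $d$. By \eqref{eq:peierls}, for small $\varepsilon$ and large $\ell$ they are joined by an open path with probability at least $1/2$.

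Apply this to sites nearest to $x$ and $y$ in their respective faces. With probability at least $1/2$, the main layer connects, inside $W$, two points $x',y'$ that lie in these faces at bounded distance from $x,y$. Given the main layer, the first spare layer joins $x$ to $x'$ with probability at least $c$, through a chain of a bounded number of short edges along the segment $xx'$. Independently, the second spare layer joins $y$ to $y'$ with probability at least $c$.
\end{proof}

For an integer $\ell\ge2$, call a point $y$ of the torus \emph{$\ell$-regular} if:
\begin{enumerate}
\item[(R1)] no edge of $G_0$ with an end in $\Lambda(y,2\ell^2)$ is longer than $\ell$;
\item[(R2)] any two paths of $G_0$ from $\Lambda(y,\ell^2)$ to the complement of $\Lambda(y,2\ell^2)$ are joined by a path whose vertices all lie in the annulus $\Lambda(y,2\ell^2)\setminus\Lambda(y,\ell^2)$.
\end{enumerate}

\begin{lemma}\label{lem:annulus}
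Fix $\lambda_2>\lambda_c$. Uniformly in $\lambda\ge\lambda_2$, in $y$, and in $\ell$ with $8\ell^2<L$,
\[
\PP(y\text{ is not $\ell$-regular})\le C\lambda^2e^{-c\ell}.
\]
\end{lemma}

\begin{proof}
We may assume that $\ell$ is large. Condition (R1) fails with probability at most $C\lambda^2\ell^{2d}e^{-\ell/2}$.

Divide the annulus into shells $W_1,\dots,W_\ell$ of thickness $\ell$, numbered outwards. Let $\mathcal F_j$ record the points and edges inside $W_1\cup\dots\cup W_j$. For a vertex $a$ in $W_1$, let $C_j(a)$ be its component in this graph. For two vertices $a,b$ in $W_1$, let $E_j$ be the event that $C_j(a)$ and $C_j(b)$ are distinct and both meet $W_j$. Under (R1) a path cannot skip a shell. So if (R1) holds and (R2) fails, all of $E_1,\dots,E_\ell$ occur for some pair $a,b$.

Condition on $\mathcal F_j$ and assume $E_j$. Colour a point of $W_{j+1}$ red if it has a neighbour in $C_j(a)$ but none in $C_j(b)$, and blue in the opposite case. The red and blue points form independent Poisson processes. Let $p,q$ be the probabilities that they are nonempty. The event $E_{j+1}$ needs both colours, so its conditional probability is at most $pq$.

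Now fix $\lambda_1\in(\lambda_c,\lambda_2)$ and put $\gamma=1-\lambda_1/\lambda_2$. Split the points of $W_{j+1}$ into independent layers of intensities $\lambda_1$ and $\lambda-\lambda_1\ge\gamma\lambda$. Since $1-e^{-\gamma x}\ge\gamma(1-e^{-x})$, the second layer contains a red and a blue point with probability at least $\gamma^2pq$. By Lemma \ref{lem:shell}, the first layer then connects a chosen such pair with probability at least $c_1$, which rules out $E_{j+1}$. Therefore, on $E_j$,
\[
\PP(E_{j+1}\mid\mathcal F_j)\le\min\{pq,\ 1-c_1\gamma^2pq\}\le\frac1{1+c_1\gamma^2}.
\]
Multiply over $j$ and sum over the pairs $a,b$, whose expected number is at most $C\lambda^2\ell^{4d}$.
\end{proof}

We now turn to the scores. Fix a regular grid of $\lceil L\rceil^d$ points on the torus. To each clique $S$ of $G_0$ assign a grid point $y_S$ within sup-distance $1$ of one of its vertices. A vertex of $S$ \emph{escapes} if its component in $G_0^S$ leaves $\Lambda(y_S,2h^2)$. We say that $S$ \emph{traps} a planted vertex $w$ if the component of $w$ in $G_0^S$ meets $S$ and lies in $\Lambda(y_S,2h^2)$, while some vertex of $S$ escapes.

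\begin{lemma}\label{lem:scores}
Let $\liminf\lambda>\lambda_c$ and $\lambda,k=n^{o(1)}$. Then w.h.p.:
\begin{enumerate}
\item[(a)] on input $G_0$, every candidate has score at most $1$;
\item[(b)] on input $G_k$, every candidate $S\ne K$ is a clique of $G_0$ and has score at most $2$; if its score is $2$, it traps a planted vertex, whose component in $G_0^S$ has fewer than $D$ vertices;
\item[(c)] $K$ is a candidate with score at least $\min\{3,Z\}$, where $Z\sim\mathrm{Bin}(k,\theta)$ is the number of infinite root components in Lemma \ref{lem:local}. Equality holds if $k$ and $\lambda$ are fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{lem:local}. By Lemma \ref{lem:annulus} and a union bound, w.h.p.\ all grid points $y$ are $h$-regular. The number of vertices in $\Lambda(y,2h^2)$ is Poisson with mean $O(D/\log n)$, so w.h.p.\ all these cubes contain fewer than $D$ vertices.

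Let $S$ be a clique of $G_0$. It lies in $\Lambda(y_S,h^2)$. Take two escaping vertices, and stop their escape paths on first leaving $\Lambda(y_S,2h^2)$. By (R2) these paths are joined in the annulus, which contains no vertex of $S$. The two vertices are thus connected in $G_0^S$ inside $\Lambda(y_S,2h^2)$, so their distance is less than $D$. A vertex that does not escape has a component with fewer than $D$ vertices in $G_0^S$. This proves (a).

A candidate $S\ne K$ in $G_k$ contains an unplanted vertex, and lies within distance $h$ of it. So $S$ contains at most one planted vertex and is a clique of $G_0$. The cube $\Lambda(y_S,2h^2)$ also contains at most one planted vertex $w$. A component of $G_0^S$ with no planted vertex is unchanged by planting. Hence each deep vertex of $S$ either escapes, or lies in the component of $w$ in $G_0^S$, that component being contained in the cube. Within each of these two classes all distances are less than $D$, and planting can only shorten them. So the score is at most $2$, and score $2$ requires both classes. This proves (b).

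Two planted vertices have no unplanted common neighbour, so $K$ is a candidate. Moreover $G_k^K=G_0$, and the planted vertices have pairwise distances greater than $\rho/h>D$ in this graph. If the root component of $H_w$ is infinite, then $w$ is deep. If $k$ and $\lambda$ are fixed, then w.h.p.\ all finite root components have fewer than $D$ vertices, so no other planted vertex is deep. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
(i) Lemma \ref{lem:scores} gives everything except $|\cL|=O_p(1)$. For this we show that trapping cliques lie near planted vertices.

Suppose that $S$ traps $w$, and that
\[
2\ell^2<|X_w-y_S|_\infty\le2(\ell+1)^2
\]
for an integer $\ell\ge2$. Then $\ell<h$. We claim that $y_S$ is not $\ell$-regular. Otherwise (R1) puts $S$ inside $\Lambda(y_S,\ell^2)$. Then (R2) joins a path of $G_0^S$ from $S$ to $w$ with an escape path, without using an edge of $S$. This contradicts the definition of trapping.

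Given $G_0$, its positions, and $N\ge n/2$, each vertex is planted with probability at most $2k/n$. Let $N_{y,\ell}$ count the vertices in $\Lambda(y,2(\ell+1)^2)$. Up to $o(1)$, the probability of a trap with $\ell\ge\ell_0$ is at most
\[
\frac{2k}{n}\sum_y\sum_{\ell_0\le\ell<h}\EE\bigl[N_{y,\ell}\one\{y\text{ is not $\ell$-regular}\}\bigr]\le C\sum_{\ell\ge\ell_0}\ell^{2d}e^{-c\ell}.
\]
Here $y$ runs over the $O(n)$ grid points, and we used the Cauchy--Schwarz inequality and Lemma \ref{lem:annulus}. The bound tends to zero as $\ell_0\to\infty$.

Every remaining trapping clique has a vertex within sup-distance $2\ell_0^2+1$ of a planted vertex. By Lemma \ref{lem:local}, the number of such cliques is w.h.p.\ at most the corresponding number in the graphs $H_w$. That number is almost surely finite, and its law does not depend on $n$. Hence $|\cL|=O_p(1)$.

(ii) For any $k$, the two planted vertices of smallest label are w.h.p.\ more than $2h$ apart, so $K$ is a candidate. By a Poisson tail bound, w.h.p.\ all degrees in $G_0$ are at most $\Delta=e^2\kappa\lambda+2\log n$. If $k>\Delta+1$, no unplanted vertex belongs to a $k$-clique, and $\hat K=K$.

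We may therefore assume $k\le\Delta+1=n^{o(1)}$. Passing to subsequences, either $k\to\infty$, or $k$ is fixed and $\lambda\to\infty$.

If $k\to\infty$, then $Z\ge3$ w.h.p., because $\theta$ is bounded away from zero. By Lemma \ref{lem:scores}, $K$ is the only candidate of score $3$.

Suppose that $k$ is fixed and $\lambda\to\infty$. Fix $\lambda_2>\lambda_c$, and extract from each $H_w$ a family of $\lfloor\lambda/\lambda_2\rfloor$ disjoint independent layers of intensity $\lambda_2$. In each layer, independently, the root starts an infinite path with probability $\theta(\lambda_2)>0$. Thus w.h.p.\ $Z=k$, and every planted vertex $w$ starts $k+1$ paths of length $D$ in $G_0$ that share only $w$.

For any $k$-set $S$, one of these paths avoids $S\setminus\{w\}$ and so survives in $G_0^S$. The component of $w$ in $G_0^S$ then has more than $D$ vertices. By Lemma \ref{lem:scores}, $K$ is the only candidate of score at least $2$.

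(iii) As in (ii), $K$ is a candidate w.h.p., and we may assume $k=n^{o(1)}$. By Lemma \ref{lem:local}, any other $k$-clique contains at most one planted vertex, so it is a clique of $G_0$. Put $j=\lceil(1+\varepsilon)k_*\rceil$. Integrating the edges at one vertex and bounding all other edge probabilities by $\beta$, we see that the expected number of $j$-cliques in $G_0$ is at most
\[
n(\kappa\lambda)^{j-1}\beta^{\binom{j-1}2}=n^{1-(1+\varepsilon)^2+o(1)}\to0.
\]
So w.h.p.\ $K$ is the only $k$-clique.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

For the soft geometric graphs considered here, percolation determines how far the common neighbours approach of \cite{ablm} can be improved. Above the threshold, with average degree $n^{o(1)}$, one exploration step extends it to the whole region where exact recovery is possible. Below the threshold, the original CN-algorithm succeeds once $K$ is the only $k$-clique, by the proof of Theorem \ref{thm:positive}(iii). No algorithm improves on this by more than a constant factor in $k$, and for Waxman graphs not even by a constant factor.

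Several questions remain open. For fixed $k$ and $\lambda>\lambda_c$, we have the exact limits for detection and list recovery, but we only place the optimal probability of outputting $K$ itself between $\pi_3$ and $\pi_2$. For finite range and $\lambda<\lambda_c$, we do not know the constant in front of $\sqrt{\log n}$. Our argument for Waxman graphs spreads the small components over a large ball, which finite range forbids. Finally, we have not determined the thresholds at $\lambda=\lambda_c$, in dimension one, or for connection functions with polynomial tails.

\end{document}
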